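\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Mob}{\mathcal{M}}
\title{Thinning Is Enough: A Short Proof of the Accuracy--Information\\
Cost Gap in Binary Memory Writing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why is it cheaper to store the information that an accurate decision requires than
to store an accurate decision? Wu proved such a gap in entropy production for a
uniform bit, seen through an informative finite symmetric experiment and written into
a reset two-state memory. The duration and mobility budget are fixed, the cap on
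transition rates is sufficiently large, and the error target $\epsilon$ lies strictly
between the Bayes error $r$ and $1/2$. We give a short proof in the same model.
Scaling down the probability fluxes of any accurate protocol multiplies its entropy
production by at most $\sqrt{1-4(\epsilon-r)^2}$, and the scaling can be chosen to
keep the required information. This comparison needs no cost frontier, no equality
case of Fano's inequality, and no nearly optimal protocol. It gives the gap at every
cap above an explicit threshold, below which the accuracy target cannot be met.
Wu's additive bound on the gap follows from a short separate estimate for Wu's
linear protocol, with two hypotheses removed.
\end{abstract}

\section{Introduction}

Can a protocol that classifies accurately always be made cheaper, if all we ask it to
keep is the information that accuracy demands? Wu~\cite{Wu} studied two costs for
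writing a uniform binary target, observed through an informative finite symmetric
experiment, into a two-state memory. The task cost $C_{T,\Lambda}$ is the infimum of
entropy production over protocols with error at most $\epsilon$. The information cost
$C_{I,\Lambda}$ asks only for the least mutual information compatible with that
error. The two problems share a reset state, a duration $\tau$, a mobility budget,
and a rate cap $\Lambda$. The main result of~\cite{Wu}, Theorem~8 there, states that
$C_{I,\Lambda}<C_{T,\Lambda}$ for all large $\Lambda$ whenever $\epsilon$ is strictly
between the Bayes error $r$ and $1/2$. It also bounds the difference explicitly.

The original proof estimates the two costs separately. It computes exact transport
frontiers by sorting the observations, shows that Fano's inequality is strict at the
optimal encoder, and perturbs that encoder by continuity. It then implements the
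perturbed encoder nearly optimally and raises the cap until the implementation loss
is smaller than the gap.

We compare the costs directly. Take any accurate protocol. Switch it off on the
observations that do not favor the written label, and multiply its fluxes by a
constant on the others. No rate increases, and the dissipation falls by at least that
constant factor. A three-line estimate shows that a fixed factor is affordable.
Under the assumptions above, the outcome is
\begin{equation}\label{eq:intro}
 C_{I,\Lambda}\le\sqrt{1-4(\epsilon-r)^2}\;C_{T,\Lambda}<C_{T,\Lambda}<\infty
 \qquad\text{for every }\quad
 \Lambda>\frac1\tau\ln\frac{1/2-r}{\epsilon-r}.
\end{equation}
The threshold cannot be lowered. Theorem~\ref{thm:main} contains
\eqref{eq:intro} together with the explicit bound of~\cite{Wu}, and so implies all of
Theorem~8 there. The proofs use no external results beyond calculus and the Jensen
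and Cauchy--Schwarz inequalities.

\section{Related work and attribution}

\paragraph{The cost gap.}
The model, the theorem, and the only earlier proof known to us are due to
Wu~\cite{Wu}. So are two ideas that we keep: an unbalanced memory holds more
information than its error rate requires, and the surplus can be spent by scaling
down an encoder. Wu scales a single optimal \emph{endpoint} by an unspecified amount
and then builds a protocol for it. We scale the whole \emph{trajectory} of an
arbitrary protocol by an explicit amount. The additive bound in
Theorem~\ref{thm:main}(b) comes from the cost of a particular protocol
of~\cite[Theorem~5]{Wu}. We use that same protocol for part~(b), and only there.

\paragraph{Information and correlation.}
The Jensen inequality in Lemma~\ref{lem:corr} is known. It is the noiseless case of
Lemma~3 of Ordentlich and Shayevitz~\cite{OS}, who trace that case to
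Wyner~\cite{Wyner}. We include its proof.

\paragraph{Transport and kinetic constraints.}
The mobility and the lower bound \eqref{eq:transport} come from Vu and
Saito~\cite{VuSaito}. Nagase and Sagawa~\cite{NagaseSagawa} minimize the cost of
acquiring a prescribed amount of information from a reset state. The necessity of the
threshold in \eqref{eq:intro} is Proposition~9 of~\cite{Wu}, which credits the
mechanism to Diana, Bagci, and Esposito~\cite{Diana}. Other thermodynamic limits on
classifiers appear in~\cite{Hasegawa,AE}.

\section{Statistical and physical problem setup}\label{sec:setup}

\paragraph{Encoders.}
The target $Y$ is uniform on $\{0,1\}$. The observation $D$ takes finitely many
values, with probabilities $w_d>0$ and scores $s_d=\E[2Y-1\mid D=d]\in[-1,1]$. The
experiment is \emph{symmetric} if an involution of the observations exchanges their
two conditional laws given $Y$. We use only the consequence that $s_D$ and $-s_D$
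have the same distribution. With $P=\{d:s_d>0\}$ and $S=\sum_{d\in P}w_ds_d$, the
Bayes error is $r=1/2-S$. The experiment is \emph{informative} if $S>0$. Throughout,
we fix such an experiment and a target $r<\epsilon<1/2$, and put
\[
 \delta=\tfrac12-\epsilon,\qquad \Delta=\epsilon-r=S-\delta,\qquad
 \alpha=\sqrt{1-4\Delta^2}\in(0,1).
\]
An encoder $k=(k_d)$ produces a bit $M$ from $D$ alone, with
$\Prob(M=1\mid D=d)=k_d$. Write
\[
 q(k)=\Prob(M=1)=\sum_dw_dk_d,\qquad A(k)=\E[(2Y-1)M]=\sum_dw_ds_dk_d .
\]
The decoders $M$ and $1-M$ have errors $1/2-A$ and $1/2+A$, and constant decoders
have error $1/2$. Hence $k$ is \emph{task-feasible}, meaning that some decoder has
error at most $\epsilon$, exactly when $|A(k)|\ge\delta$. Let $R=R_D^Y(\epsilon)$ and
$q_T$ be the minima of $I(Y;M)$ and $q(k)$ over this nonempty compact set of
encoders. Since $q\ge|A|$, we have $q_T\ge\delta>0$. Logarithms are natural, and
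$h_2$ is the binary entropy.

\paragraph{Protocols.}
Fix $\tau,\B,\Lambda>0$. A protocol assigns to each sector $d$ piecewise continuous
rates $r_d^\pm:[0,\tau]\to[0,\Lambda]$. The probability $x_d(t)$ that the memory is
in state $1$, given $D=d$, solves
\[
 \dot x_d=u_d-v_d,\qquad u_d=(1-x_d)r_d^+,\qquad v_d=x_dr_d^-,\qquad x_d(0)=0 .
\]
The endpoint of the protocol is the encoder $k_d=x_d(\tau)$. With the force
$f_d=\ln(u_d/v_d)$, the entropy production and the integrated mobility are
\begin{equation}\label{eq:costs}
 \Sigma=\sum_dw_d\int_0^\tau(u_d-v_d)f_d\,\dd t,\qquad
 \Mob=\sum_dw_d\int_0^\tau\frac{u_d-v_d}{f_d}\,\dd t .
\end{equation}
The two integrands are read as $(0,u_d)$ if $u_d=v_d$, and as $(+\infty,0)$ if exactly
one flux is zero. Both are nonnegative and homogeneous of degree one in $(u_d,v_d)$.
A protocol is \emph{admissible} if $\Mob\le\B$. The costs $C_{T,\Lambda}$ and
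$C_{I,\Lambda}$ are the infima of $\Sigma$ over admissible protocols whose endpoints
are task-feasible and satisfy $I(Y;M)\ge R$, respectively. An empty infimum is
$+\infty$. This is the model of~\cite{Wu}, except that our fluxes omit the weight
$w_d$.

If $\Sigma<\infty$, the product of the two integrands is $\dot x_d^2$ almost
everywhere. Cauchy--Schwarz then gives
$q=\sum_dw_d\int_0^\tau\dot x_d\,\dd t\le\sqrt{\Sigma\Mob}$, and therefore
\begin{equation}\label{eq:transport}
 C_{T,\Lambda}\ge q_T^2/\B>0 .
\end{equation}

\section{Thinning an accurate encoder}

Accuracy depends on the covariance $A$. To secure information, it is enough to
control the correlation $A/\sqrt{q(1-q)}$.

\begin{lemma}[Correlation criterion]\label{lem:corr}
An encoder with $0<q<1$ and $A^2\ge4\delta^2q(1-q)$ has $I(Y;M)\ge R$.
\end{lemma}
\begin{proof}
The function
\[
 G(y)=\ln2-h_2\Bigl(\frac{1-\sqrt y}{2}\Bigr)=\sum_{n\ge1}\frac{y^n}{2n(2n-1)}
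\]
is increasing and convex on $[0,1]$. The variable $Z=\E[2Y-1\mid M]$ equals $A/q$
with probability $q$, and $-A/(1-q)$ otherwise. By Jensen's inequality,
\[
 I(Y;M)=\E\,G(Z^2)\ge G(\E Z^2)=G\Bigl(\frac{A^2}{q(1-q)}\Bigr),
\]
with equality when $q=1/2$. So the hypothesis gives $I(Y;M)\ge G(4\delta^2)$. The
encoder $k_d=\frac12+\frac{\delta}{2S}\operatorname{sgn}s_d$ has $q=1/2$ and
$A=\delta$. It is task-feasible with information $G(4\delta^2)$, so
$G(4\delta^2)\ge R$.
\end{proof}

\begin{lemma}[Thinning keeps enough information]\label{lem:encoder}
For every task-feasible encoder $k$ there are factors $\theta_d\in[0,\alpha]$ such
that the encoder $k'_d=\theta_dk_d$ has $q(k')>0$ and $I(Y;M)\ge R$.
\end{lemma}
\begin{proof}
Exchanging the labels of $Y$ if necessary, assume $A(k)\ge\delta$. Then
$A_+=\sum_{d\in P}w_ds_dk_d\ge\delta$. Take $\theta_d=\alpha\delta/A_+$ on $P$ and
$\theta_d=0$ elsewhere. The new encoder has $A(k')=\alpha\delta$, so $q'=q(k')>0$.
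Symmetry gives $\sum_{d\in P}w_d\le1/2$, and thus
\[
 \tfrac12-q'\ \ge\ \sum_{d\in P}w_d(1-k'_d)\ \ge\ \sum_{d\in P}w_ds_d(1-k'_d)
 \ =\ S-\alpha\delta\ \ge\ \Delta .
\]
Hence $4\delta^2q'(1-q')\le\delta^2(1-4\Delta^2)=A(k')^2$, and Lemma~\ref{lem:corr}
applies.
\end{proof}

\section{Thinning a protocol under a finite rate cap}

\begin{lemma}[Thinning lowers the cost]\label{lem:protocol}
Let an admissible protocol have endpoint $k$ and entropy production $\Sigma$, and let
$\theta_d\in[0,\alpha]$. Under the same cap, some admissible protocol has endpoint
$(\theta_dk_d)$ and entropy production at most $\alpha\Sigma$.
\end{lemma}
\begin{proof}
Switch off the sectors with $\theta_d=0$. In the others, keep $r_d^-$ and replace
$r_d^+$ by
\[
 \frac{\theta_d-\theta_dx_d}{1-\theta_dx_d}\,r_d^+\ \le\ r_d^+ .
\]
Along the path $\theta_dx_d(t)$, these rates produce the fluxes $\theta_du_d$ and
$\theta_dv_d$, so that path solves the new master equation. By homogeneity, the
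contributions of sector $d$ to both sums in \eqref{eq:costs} are multiplied by
$\theta_d\le\alpha$.
\end{proof}

\section{The strict physical gap}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:setup}, fix an informative finite symmetric
experiment, $r<\epsilon<1/2$, and $\tau,\B>0$. Let $\Lambda_0=\tau^{-1}\ln(S/\Delta)$.
\begin{enumerate}
\item[\textup{(a)}] For every $\Lambda>\Lambda_0$, both problems are feasible and
\[
 C_{I,\Lambda}\le\alpha\,C_{T,\Lambda}<C_{T,\Lambda}<\infty .
\]
\item[\textup{(b)}] There are encoders with $0<q<q_T$, $I(Y;M)\ge R$, and
$\kappa=\max_dk_d<1$. Take any of them and put $c=(e^{q/\B}-1)^{-1}$. If
$\Lambda\tau\ge\kappa(1+c)/(1-\kappa)$, then $C_{I,\Lambda}<\infty$ and
\begin{equation}\label{eq:certificate}
 C_{T,\Lambda}-C_{I,\Lambda}\ \ge\
 \frac{q_T^2-q^2}{\B}-\frac{q\ln(1+c)}{\tau\Lambda}.
\end{equation}
This lower bound is positive for all large $\Lambda$.
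\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
Lemmas~\ref{lem:encoder} and~\ref{lem:protocol} turn each admissible task-feasible
protocol into an admissible one with $I(Y;M)\ge R$, at no more than $\alpha$ times the
cost. So $C_{I,\Lambda}\le\alpha C_{T,\Lambda}$. By \eqref{eq:transport}, all that
remains is to show $C_{T,\Lambda}<\infty$.

Let $x(t)=1-e^{-\Lambda_0t}$ and $0<\eta\le\Lambda-\Lambda_0$. Use the rates
$r_d^+=\Lambda_0+\eta x$ and $r_d^-=\eta(1-x)$ on $P$, and switch off the other
sectors. The $\eta$ terms cancel in the master equation, so $x_d=x$ on $P$ and
$A=Sx(\tau)=\delta$. The force is $\ln(1+\Lambda_0/(\eta x))$. Integrating with
respect to $x$ gives
\[
 \Sigma\le\int_0^1\ln\Bigl(1+\frac{\Lambda_0}{\eta x}\Bigr)\dd x<\infty,\qquad
 \Mob\le\frac1{\ln(1+\Lambda_0/\eta)},
\]
and $\Mob\le\B$ once $\eta$ is small.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
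For existence, apply Lemma~\ref{lem:encoder} to a task-feasible encoder attaining
$q_T$. The result has $0<q\le\alpha q_T$ and $\kappa\le\alpha$.

Now let $k$ be any encoder as in the statement, and set $F=q/\B=\ln(1+1/c)$. We use
Wu's linear protocol. Switch off the sectors with $k_d=0$, and elsewhere take
\[
 x_d=\frac{k_dt}{\tau},\qquad r_d^-=\min\{\Lambda,c/t\},\qquad
 r_d^+=\frac{\dot x_d+x_dr_d^-}{1-x_d},
\]
with $r_d^-(0)=\Lambda$. The master equation holds by the choice of $r_d^+$. Since
$v_d=\dot x_d\min\{\Lambda t,c\}$, we have
$r_d^+\le(1+c)\kappa/(\tau(1-\kappa))\le\Lambda$, and every active sector has force
$f(t)=\max\{F,\ln(1+1/(\Lambda t))\}$. Thus $\Mob\le q/F=\B$. For $y>F$, the force
exceeds $y$ only while $t<1/(\Lambda(e^y-1))$. Integrating over its level sets,
\[
 C_{I,\Lambda}\le\frac q\tau\int_0^\tau f\,\dd t
 \le qF+\frac{q}{\tau\Lambda}\int_F^\infty\frac{\dd y}{e^y-1}
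 =\frac{q^2}{\B}+\frac{q\ln(1+c)}{\tau\Lambda}.
\]
Together with \eqref{eq:transport}, this is \eqref{eq:certificate}. Its right side
tends to $(q_T^2-q^2)/\B>0$ as $\Lambda\to\infty$.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~8 of~\cite{Wu} asserts feasibility and a strict gap above some finite cap.
It asserts \eqref{eq:certificate} under two further hypotheses: $\Lambda>c/\tau$, and
realizability of a task-feasible encoder under the same cap. Neither is needed here.
If $C_{T,\Lambda}=+\infty$, then \eqref{eq:certificate} holds trivially.
\end{remark}

\begin{remark}[The threshold is sharp]
From $\dot x_d\le\Lambda(1-x_d)$ we get $k_d\le1-e^{-\Lambda\tau}$, and hence
$|A|\le(1-e^{-\Lambda\tau})S$, as in~\cite[Proposition~9]{Wu}. For
$\Lambda<\Lambda_0$ this is less than $\delta$, so no protocol meets the task.
\end{remark}

\subsection{A concrete example}
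The example of~\cite{Wu} has three conditionally independent observations with
crossover probability $0.2$, and $\epsilon=0.2$, $\tau=\B=1$. There $r=0.104$ and
$q_T=0.34$. The witness given in that paper needs a cap of about $45$, and certifies
a gap above $0.02$ at $\Lambda=50$; part~(b) reproduces that bound. Part~(a) has
$\Lambda_0=\ln4.125<1.42$ and $\alpha<0.9814$. With \eqref{eq:transport}, it certifies
a gap of at least $(1-\alpha)q_T^2>0.002$ at every cap $\Lambda\ge1.42$.

\section{Discussion}

\subsection{Why thinning works}
When $\epsilon>r$, an accurate encoder need not write on all the favorable
observations. After the unnecessary writes are removed, the memory is in state $1$
with probability at most $1/2-\Delta$. Its standard deviation is then at most
$\alpha$ times that of a fair bit. The covariance can therefore drop to
$\alpha\delta$ while the correlation stays at or above $2\delta$. Entropy production
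scales linearly with the fluxes, so this statistical slack is a physical saving.

\subsection{What the direct comparison removes}
A thinned protocol inherits its speed and its forces from the protocol it is compared
with. Whatever the cap costs has already been paid by the accurate protocol, so no
implementation loss has to be estimated or made small. We also never need to know
which encoders are optimal. This is why part~(a) requires neither the frontiers nor a
large cap.

\section{Limitations}
We work within the model of~\cite{Wu}: a uniform binary target, a finite symmetric
experiment, Hamming loss, and freely adjustable rates below a cap. Thinning lowers
forward rates and switches sectors off, so the argument does not cover models with a
positive minimum rate. Only the entropy produced during writing is counted. The
factor $\alpha$ is not claimed to be optimal, and we do not determine either cost
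exactly. Part~(b) rests on Wu's protocol; our contribution to that part is limited to
the shorter existence argument and cost estimate and the weaker hypotheses.

\section{Conclusion}
In this model, for $r<\epsilon<1/2$, every accurate protocol can be thinned to one
that meets the information threshold at no more than $\sqrt{1-4(\epsilon-r)^2}$ times
its entropy production. The strict gap follows for every cap above the feasibility
threshold $\Lambda_0$.

\end{document}
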